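\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pibar}{\bar\pi}
\newcommand{\sbar}{\bar s}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}

\title{Short Proofs of Tracking and Weak Accuracy\\
for Posterior Dynamics with Diffusion Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
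\maketitle

\begin{abstract}
A diffusion prior and a Gaussian likelihood determine a path of surrogate
posteriors. Liu, Pang, Wang, and Zheng proved an entropy identity and a tracking
bound for a sampler that follows this path, and first-order weak accuracy for its
discretization, PD-IMEX. We give simpler proofs of both theorems. The entropy
identity is obtained by applying the chain rule once to the definition of the
transport defect and averaging. The same pointwise formula shows that no decay
assumptions on the densities are needed beyond finite initial entropy and
integrability of the defect. Weak accuracy is obtained by driving one exact step
and one numerical step with the same noise. This replaces moment matching and
generator expansions, and it uses two spatial derivatives instead of four.
\end{abstract}

\section{Introduction}
In a linear imaging problem, an image $x\in\R^d$ with prior law $p_0$ is observed
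through
\[
 y=Ax+n,\qquad n\sim\mathcal N(0,\sigma_d^2I),\qquad \sigma_d>0,
\]
and one wishes to sample the posterior $p(\cdot\mid y)$. A diffusion model gives
access to the scores of the Gaussian smoothings of $p_0$, but not to those of the
posterior. Liu, Pang, Wang, and Zheng \cite{lpwz} therefore multiply each smoothed
prior by an explicit likelihood and follow the resulting path by a combination of
transport and Langevin dynamics.

Their main theorem computes the derivative of the relative entropy between the
sampler and this moving target, and deduces a finite-horizon tracking bound.
Their second theorem bounds the weak error of the implicit--explicit scheme
PD-IMEX. We reprove both from the definitions, using no result of \cite{lpwz}.
Specifically:
\begin{itemize}
 \item \textbf{Tracking from one chain rule.} The proof in
 \cite[Appendix~D]{lpwz} splits the entropy derivative into three contributions,
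 integrates by parts three times, and cancels two Laplacian terms. Here the
 identity is the average of the one-line formula \eqref{eq:key}. The drift is
 never split, and the only integration is that of one divergence.
 \item \textbf{Explicit conditions at infinity.} Because that formula holds
 pointwise and for every reference density, it can be integrated without
 assuming that boundary terms vanish. This complement is not needed for the
 theorem of \cite{lpwz}.
 \item \textbf{Weak accuracy from one coupling.} The proof in
 \cite[Appendix~E]{lpwz} estimates four moments of the numerical increment and
 compares a fourth-order Taylor formula with an iterated Dynkin formula. We show
 that two coupled steps differ by a centered term of order $h^{3/2}$ plus a term
 of order $h^2$, and apply the mean value formula.
\end{itemize}

\section{Related work and positioning}
\paragraph{Entropy along a moving target.}
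The residual of a continuity equation appears as the work functional in escorted
free-energy simulation \cite{vj}, and Albergo and Vanden-Eijnden \cite{nets} use
it to bound the relative entropy of a transport--Langevin sampler. Without the
transport term, log-Sobolev tracking bounds are given in \cite{chehab,hz} and,
for R\'enyi divergences, in \cite{xzz}. The usual argument differentiates the
divergence and treats the frozen dynamics and the motion of the target
separately. Habring \cite{habring} justifies that calculation under Lipschitz and
dissipativity assumptions, using two-sided Gaussian bounds on the sampler
density. He also treats weak solutions, whereas we keep the classical densities
of \cite{lpwz}.

\paragraph{Pointwise entropy calculus.}
Local equations for convex functions of a density ratio underlie the general
relative entropy method of Michel, Mischler, and Perthame \cite{mmp} and,
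together with cutoffs, the estimates of Bogachev, R\"ockner, and Shaposhnikov
\cite{brs}. The operator $\cD$ used below is Nelson's backward derivative
\cite{nelson}. Reading entropy dissipation in backward time is the approach of
\cite{fj,kst}. Formula \eqref{eq:key} is an instance of this calculus with a
source term. Mixing a measure into its own reference to make the entropy finite
is also a known device \cite{lin}.

\paragraph{Weak and mean-square approximation.}
Summing local errors against the backward Kolmogorov solution is the classical
method of Milstein and of Talay and Tubaro \cite{mt,tt}; Pag\`es and Panloup
\cite{pp} develop it for test functions of low regularity. The standard local
estimate matches moments, or applies It\^o's formula to expressions containing
derivatives of the backward solution. We use instead Milstein's mean-square
observation that an Euler step with additive noise has an error of size
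$h^{3/2}$ whose mean has size $h^2$ \cite[Chapter~1]{mt}.

\paragraph{Position of this work.}
The two theorems are due to \cite{lpwz}, and the tools are classical. The
contribution is a route that removes most of the intermediate calculations. For
the entropy identity the earlier calculation is already short, so the saving in
length is modest; the gain is that the splitting and the cancellation disappear,
and that the formula can be integrated without pointwise density estimates. The
passage from the identity to the tracking bound is the standard one. For the weak
error, the argument is much shorter than in \cite{lpwz} and has weaker smoothness
hypotheses.

\section{Posterior dynamics and their error bounds}
\subsection{Surrogate posterior path and transport defect}
We recall the construction of \cite{lpwz} on a fixed interval
$[\lambda_0,\Lambda]$. Put $q_\lambda=e^{-2\lambda}$,
$\pi_\lambda=p_0*\mathcal N(0,q_\lambda I)$, and
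$s^{\pr}_\lambda=\nabla\log\pi_\lambda$. Since $q_\lambda'=-2q_\lambda$, the heat
equation reads
\begin{equation}\label{eq:heat}
 \partial_\lambda\pi_\lambda=-q_\lambda\Delta\pi_\lambda .
\end{equation}
For a schedule $\eta_\lambda\ge0$, let
$\Gamma_\lambda=\sigma_d^2I+\eta_\lambda AA^\top$. The surrogate posterior is the
probability density
\[
 \pibar_\lambda=\pi_\lambda L_\lambda/\mathcal Z_\lambda,\qquad
 L_\lambda(z)=\exp\bigl[-\tfrac12(Az-y)^\top\Gamma_\lambda^{-1}(Az-y)\bigr].
\]
With $G_\lambda=A^\top\Gamma_\lambda^{-1}A$ and
$b_\lambda=A^\top\Gamma_\lambda^{-1}y$, its score is
$\sbar_\lambda(z)=s^{\pr}_\lambda(z)-G_\lambda z+b_\lambda$. Given a Langevin
intensity $a_\lambda\ge0$, the sampler solves
\begin{equation}\label{eq:sde}
 \dd Z_\lambda=B_\lambda(Z_\lambda)\dd\lambda+\sqrt{2a_\lambda}\dd W_\lambda,
 \qquad B_\lambda=\chi_\lambda\sbar_\lambda,
 \qquad \chi_\lambda=q_\lambda+a_\lambda .
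\end{equation}
We write $\mu_\lambda$ for the law of $Z_\lambda$ and for its density. The
transport defect, relative entropy, and relative Fisher information are
\begin{gather*}
 r_\lambda=\frac{\partial_\lambda\pibar_\lambda+q_\lambda\Delta\pibar_\lambda}
 {\pibar_\lambda},\qquad
 H(\lambda)=\KL(\mu_\lambda\Vert\pibar_\lambda),\\
 I(\mu_\lambda\Vert\pibar_\lambda)
 =\int\norm{\nabla\log(\mu_\lambda/\pibar_\lambda)}^2\dd\mu_\lambda .
\end{gather*}
The subscript $\lambda$ is omitted when no confusion can arise.

\subsection{Entropy identity and posterior tracking}
The regularity hypothesis in the next statement is that of \cite{lpwz}.
Remark~\ref{rem:flux} checks that we discard no boundary term beyond those
discarded there.

\begin{theorem}[Entropy identity and tracking \cite{lpwz}]\label{thm:tracking}
Suppose that $\mu$ and $\pibar$ are positive classical densities, regular enough
for the Fokker--Planck equation of \eqref{eq:sde}, for differentiation under the
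integral sign, and for integration by parts without boundary terms. Then
\begin{equation}\label{eq:identity}
 H'(\lambda)=-a_\lambda I(\mu_\lambda\Vert\pibar_\lambda)
 -\int r_\lambda\dd\mu_\lambda .
\end{equation}
Suppose in addition that there are $\rho_\lambda>0$ and
$c_\lambda,\varepsilon_\lambda\ge0$ for which the log-Sobolev inequality and the
defect bound
\begin{equation}\label{eq:hyp}
 \Ent_{\pibar_\lambda}(f^2)\le\frac2{\rho_\lambda}
 \int\norm{\nabla f}^2\dd\pibar_\lambda,
 \qquad
 -\int r_\lambda\dd\mu_\lambda\le c_\lambda H(\lambda)+\varepsilon_\lambda
\end{equation}
hold, and put $k_\lambda=2a_\lambda\rho_\lambda-c_\lambda$. If
$H(\lambda_0)<\infty$, then
\begin{equation}\label{eq:tracking}
 H(\lambda)\le e^{-\int_{\lambda_0}^\lambda k_t\dd t}H(\lambda_0)
 +\int_{\lambda_0}^\lambda e^{-\int_s^\lambda k_t\dd t}\varepsilon_s\dd s,
 \qquad \lambda_0\le\lambda\le\Lambda .
\end{equation}
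\end{theorem}

Appendix~\ref{app:entropy} contains the whole proof. Its content is the formula
\begin{equation}\label{eq:key}
 r=e^{\ell}\,\cD e^{-\ell}=-\cD\ell-a\norm{\nabla\ell}^2,
 \qquad \ell=\log(\mu/\pibar),
\end{equation}
where $\cD$ is the Fokker--Planck operator conjugated by $\mu$. The $\mu$-average
of $\cD\ell$ is $H'$, so \eqref{eq:identity} is the $\mu$-average of
\eqref{eq:key}.

The assumptions on differentiation and boundary terms can be replaced by a
condition that is easy to check. We read $aI$ as zero when $a=0$.

\begin{proposition}[Explicit conditions at infinity]\label{prop:infinity}
Let $p_0$ be any probability measure, let $a$ be continuous, and let $\eta$ be
$C^1$. Suppose that $\mu$ is positive and $C^{1,2}$ on
$[\lambda_0,\Lambda]\times\R^d$, and that
\begin{equation}\label{eq:integrable}
 H(\lambda_0)<\infty,\qquad
 \int_{\lambda_0}^\Lambda\!\int|r_\lambda|\dd\mu_\lambda\dd\lambda<\infty .
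\end{equation}
Then $H$ is finite and absolutely continuous, and \eqref{eq:identity} holds
almost everywhere. The second condition in \eqref{eq:integrable} holds whenever
$\mu_{\lambda_0}$ has a finite second moment.
\end{proposition}

This is proved in Appendix~\ref{app:infinity}. An almost-everywhere identity
suffices for \eqref{eq:tracking} when $k$ and $\varepsilon$ are integrable.

\subsection{PD-IMEX discretization}
Take a grid $\lambda_0<\dots<\lambda_K=\Lambda$ with steps
$h_k=\lambda_{k+1}-\lambda_k$ and mesh $h=\max_kh_k$. A subscript $k$ on a
coefficient denotes evaluation at $\lambda_k$. With
$\kappa_\lambda=\chi_\lambda/q_\lambda$, put
\[
 \varrho_k=e^{-\int_{\lambda_k}^{\lambda_{k+1}}\kappa_t\dd t},\qquad
 \Omega_k=\int_{\lambda_k}^{\lambda_{k+1}}\chi_t\dd t,\qquad
 V_k=2\int_{\lambda_k}^{\lambda_{k+1}}a_t\,
 e^{-2\int_t^{\lambda_{k+1}}\kappa_s\dd s}\dd t .
\]
With the exact prior score, PD-IMEX forms
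$\widehat x_k=z_k+q_ks_k^{\pr}(z_k)$ and sets
\begin{equation}\label{eq:scheme}
 \begin{aligned}
 (I+\Omega_kG_{k+1})z_{k+1}^{\det}
 &=\widehat x_k+\varrho_k(z_k-\widehat x_k)+\Omega_kb_{k+1},\\
 z_{k+1}&=z_{k+1}^{\det}+\sqrt{V_k}\,\xi_k,
 \end{aligned}
\end{equation}
where the $\xi_k$ are standard Gaussian vectors, independent of each other and
of $z_0$.

\begin{theorem}[First-order weak error with two derivatives]\label{thm:weak}
Let $a$, $G$, and $b$ be $C^1$ in $\lambda$. Let $\phi$ be bounded, and put
$u_\lambda(z)=\E[\phi(Z_\Lambda)\mid Z_\lambda=z]$. Suppose that $B_\lambda$ and
$u_\lambda$ are $C^2$ in $z$, with derivatives through order two of polynomial
growth, uniformly in $\lambda\in[\lambda_0,\Lambda]$. If
$z_0\sim\mu_{\lambda_0}$, there are $C$ and $m$, independent of the grid, such
that
\begin{equation}\label{eq:weak}
 \Bigl|\E\phi(z_K)-\int\phi\dd\mu_\Lambda\Bigr|
 \le Ch\,\max_{k<K}\E(1+\norm{z_k})^m .
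\end{equation}
In particular, the error is at most $C_{\phi,\Lambda}h$ on any family of grids
for which these moments are uniformly bounded.
\end{theorem}

The proof is given in Appendix~\ref{app:weak}. The theorem contains the
weak-error theorem of \cite{lpwz}, which assumes four derivatives of $\phi$, $B$,
and $u$, and polynomial moment bounds of unspecified order for both processes. As
there, $a$ may vanish. The final error bound of \cite{lpwz} now follows from the
triangle inequality through $\mu_\Lambda$ and $\pibar_\Lambda$ and Pinsker's
inequality $\norm{\mu-\nu}_{\TV}^2\le\frac12\KL(\mu\Vert\nu)$.

\begin{corollary}[Error relative to the posterior]
Under the hypotheses of Theorems~\ref{thm:tracking} and~\ref{thm:weak}, including
the moment bound,
\[
 \Bigl|\E\phi(z_K)-\int\phi\dd p(\cdot\mid y)\Bigr|
 \le C_{\phi,\Lambda}h+2\norm{\phi}_\infty
 \Bigl(\sqrt{H(\Lambda)/2}+\norm{\pibar_\Lambda-p(\cdot\mid y)}_{\TV}\Bigr).
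\]
\end{corollary}

\section{Conclusion}
Both guarantees become simpler when the comparison is made before averaging. The
transport defect is the residual of the target in the sampler's own
Fokker--Planck equation, and the logarithmic form of that statement is the
entropy identity. The exact and numerical steps, compared along the same noise,
differ to leading order by a centered variable, which gives the weak error. Both
estimates remain finite-horizon statements, and neither addresses the error of a
learned score.

\appendix
\section{Proof of the entropy identity and tracking bound}\label{app:entropy}
\begin{proof}[Proof of Theorem~\ref{thm:tracking}]
Let $\cP f=\partial_\lambda f+\nabla\cdot(Bf-a\nabla f)$. The Fokker--Planck
equation is $\cP\mu=0$. Since $B\pibar-a\nabla\pibar=q\nabla\pibar$, the
definition of the defect is $r=\cP\pibar/\pibar$. By the product rule,
\[
 \cD v:=\frac{\cP(\mu v)}{\mu}
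 =\partial_\lambda v+(B-2a\nabla\log\mu)\cdot\nabla v-a\Delta v .
\]
For any $f=\mu e^{-v}$, the chain rule therefore gives
\begin{equation}\label{eq:chain}
 \frac{\cP f}{f}=e^{v}\,\cD e^{-v}=-\cD v-a\norm{\nabla v}^2 .
\end{equation}
Take $f=\pibar$, so that $v=\ell=\log(\mu/\pibar)$, and integrate against $\mu$.
A divergence integrates to zero, so
$\int\cD\ell\dd\mu=\int\cP(\mu\ell)\dd z=H'$. This is \eqref{eq:identity}.

The log-Sobolev inequality for $e^{\ell/2}$ says that
$I(\mu\Vert\pibar)\ge2\rho H$. With the defect bound in \eqref{eq:hyp}, this
gives $H'+kH\le\varepsilon$. Multiplying by
$\exp\int_{\lambda_0}^\lambda k_t\dd t$ and integrating proves
\eqref{eq:tracking}.
\end{proof}

\begin{remark}[No additional boundary assumption]\label{rem:flux}
Let $J=B\mu-a\nabla\mu=q\mu\sbar-a\mu\nabla\ell$. The one divergence integrated
above is that of
\[
 B\mu\ell-a\nabla(\mu\ell)=q\mu\ell\,\sbar-a\mu\ell\,\nabla\ell-q\mu\sbar+J .
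\]
The first three fields give the boundary terms of the three integrations by
parts in \cite[Appendix~D]{lpwz}. The fourth is discarded there through
$\int\partial_\lambda\mu\dd z=0$.
\end{remark}

\section{Linear growth and conditions at infinity}\label{app:infinity}
The following bound is known; see \cite{jz,pw} for closely related forms. We
include its proof.

\begin{lemma}[Linear growth of the drift]\label{lem:growth}
If $a$ is bounded, then $\norm{s^{\pr}_\lambda(z)}+\norm{B_\lambda(z)}
\le C(1+\norm z)$ on $[\lambda_0,\Lambda]\times\R^d$.
\end{lemma}

\begin{proof}
Let $F(z)=\int e^{-\norm{x-z}^2/(2q)}p_0(\mathrm dx)$. Then $qs^{\pr}(z)$ is the
mean of $x-z$ under the probability measure
$F(z)^{-1}e^{-\norm{x-z}^2/(2q)}p_0(\mathrm dx)$. Choose $R_0$ with
$p_0\{\norm x\le R_0\}\ge\frac12$. Jensen's inequality gives
\[
 e^{q\norm{s^{\pr}(z)}^2/2}\le F(z)^{-1}\le2e^{(\norm z+R_0)^2/(2q)} .
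\]
Take logarithms, and note that $1/q$, $\chi$, $G$, and $b$ are bounded.
\end{proof}

We use one standard fact about stochastic differential equations
\cite[Chapter~2]{mao}. If the coefficients are locally Lipschitz and of linear
growth, uniformly on a finite time interval, then there is a unique nonexplosive
solution. It is Markov, and
\begin{equation}\label{eq:moments}
 \E\bigl[\norm{Z_t}^p\mid Z_\lambda=z\bigr]\le C_p(1+\norm z)^p,
 \qquad \lambda_0\le\lambda\le t\le\Lambda,\quad p\ge1 .
\end{equation}
This applies to \eqref{eq:sde} by the lemma and the smoothness of $s^{\pr}$.

\begin{proof}[Proof of Proposition~\ref{prop:infinity}]
The functions $L$ and $\partial_\lambda L$ are bounded, while $\pi$ and
$|\partial_\lambda\pi|$ are dominated by a multiple of
$p_0*\mathcal N(0,2q_{\lambda_0}I)$. Thus $\mathcal Z$ is $C^1$, and
$g=\log(L/\mathcal Z)$ is a quadratic polynomial in $z$ with $C^1$ coefficients.
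From $\pibar=\pi e^g$ and \eqref{eq:heat},
\[
 r=\partial_\lambda g+q\bigl(\Delta g+\norm{\nabla g}^2
 +2s^{\pr}\cdot\nabla g\bigr).
\]
Hence $|r|\le C(1+\norm z^2)$, and \eqref{eq:moments} proves the last assertion.

For $0<\delta\le1$, put $f=\pibar+\delta\mu$, $w=\pibar/f$, and
$S=\mu\log(\mu/f)$. Then $\cP f=r\pibar$ and $\nabla\log(\mu/f)=w\nabla\ell$, so
\eqref{eq:chain} gives
\[
 \cP S=-\mu\bigl(wr+aw^2\norm{\nabla\ell}^2\bigr).
\]
Since $-f\le S\le\mu\log(1/\delta)$, the integrals $\int|S_\lambda|\dd z$ are
bounded in $\lambda$.

Let $\psi\ge0$ be smooth, compactly supported, radially nonincreasing, and equal
to one on the unit ball. Multiply the last equation by $\psi_R(z)=\psi(z/R)$ and
integrate over $[\lambda_0,\lambda]\times\R^d$:
\[
 \Bigl[\int\psi_RS\Bigr]_{\lambda_0}^{\lambda}
 +\iint\psi_R\,aw^2\norm{\nabla\ell}^2\mu
 =\iint S\,(B\cdot\nabla\psi_R+a\Delta\psi_R)-\iint\psi_R\,wr\mu .
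\]
By Lemma~\ref{lem:growth}, $B\cdot\nabla\psi_R+a\Delta\psi_R$ is bounded
uniformly in $R\ge1$, and it vanishes for $\norm z<R$. Let $R\to\infty$, using
monotone convergence in the gradient term and dominated convergence elsewhere.
We obtain
\[
 \int S_\lambda+\iint aw^2\norm{\nabla\ell}^2\mu
 =\int S_{\lambda_0}-\iint wr\mu .
\]
As $\delta\downarrow0$, we have $w\uparrow1$ and $S\uparrow\mu\ell$, with
$S\ge-\pibar-\mu$. Dominated convergence in the last term and monotone
convergence in the others yield
\[
 H(\lambda)+\int_{\lambda_0}^\lambda a_tI(\mu_t\Vert\pibar_t)\dd t
 =H(\lambda_0)-\int_{\lambda_0}^\lambda\!\int r_t\dd\mu_t\dd t .
\]
The right side is finite and both terms on the left are nonnegative. Both are
therefore finite, and the proposition follows.
\end{proof}

\section{One-step coupling and weak error}\label{app:weak}
\begin{proof}[Proof of Theorem~\ref{thm:weak}]
The derivatives of $s^{\pr}=B/\chi+Gz-b$ through order two have polynomial
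growth. By \eqref{eq:heat},
$\partial_\lambda s^{\pr}=-q\nabla(\nabla\cdot s^{\pr}+\norm{s^{\pr}}^2)$, so
$\partial_\lambda B$ has polynomial growth too.

Start both processes from $z$ at time $\lambda_k$, and let
$t\in[\lambda_k,\lambda_{k+1}]$. Write $U=O(h_k^\alpha)$ if, for every finite
$p\ge1$,
\[
 \norm U_{L^p}\le C_p(1+\norm z)^{m_p}h_k^\alpha ,
\]
with constants independent of $z$, $t$, $k$, and the grid. Orders add under
multiplication by H\"older's inequality, and integration over the step raises the
order by one. By \eqref{eq:moments}, any quantity bounded by a polynomial in
$\norm z$ and $\norm{Z_t}$ is $O(1)$.

\emph{The exact step.} Let $M_t=\int_{\lambda_k}^t\sqrt{2a_s}\dd W_s$, a centered
Gaussian vector of order $h_k^{1/2}$, and put $M=M_{\lambda_{k+1}}$. Since
$Z_t=z+M_t+O(h_k)$, Taylor's formula gives
$B_t(Z_t)=B_k(z)+DB_k(z)M_t+O(h_k)$. Integrating,
\[
 X:=Z_{\lambda_{k+1}}
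 =z+h_kB_k(z)+M+DB_k(z)\int_{\lambda_k}^{\lambda_{k+1}}M_t\dd t+O(h_k^2).
\]

\emph{The numerical step.} Both $(1-\varrho_k)q_k$ and $\Omega_k$ equal
$\chi_kh_k+O(h_k^2)$. Hence \eqref{eq:scheme} gives
\begin{align*}
 (I+\Omega_kG_{k+1})(z_{k+1}^{\det}-z)
 &=(1-\varrho_k)q_ks_k^{\pr}(z)+\Omega_k(b_{k+1}-G_{k+1}z)\\
 &=h_kB_k(z)+O(h_k^2).
\end{align*}
The matrix on the left has inverse $I+O(h_k)$, because $G_{k+1}$ is bounded and
positive semidefinite. The covariance of $M$ is $vI$ with
$v=2\int_{\lambda_k}^{\lambda_{k+1}}a_t\dd t$, and $\varrho_k^2v\le V_k\le v$.
Thus $V_k=\theta^2v$ for a deterministic $\theta\in[\varrho_k,1]$, also when
$v=0$. It follows that $z_{k+1}$ has the law of
\[
 Y:=z_{k+1}^{\det}+\theta M=z+h_kB_k(z)+\theta M+O(h_k^2).
\]

\emph{Comparison.} Subtracting, $X-Y=N+O(h_k^2)$, where
\[
 N=(1-\theta)M+DB_k(z)\int_{\lambda_k}^{\lambda_{k+1}}M_t\dd t,
 \qquad \E N=0,\qquad N=O(h_k^{3/2}).
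\]
Both $X$ and $Y$ equal $z+O(h_k^{1/2})$. Integrating $\nabla u_{k+1}$ along the
segment between them, and using the polynomial bound on its derivative, gives
\begin{align*}
 u_{k+1}(X)-u_{k+1}(Y)
 &=\bigl(\nabla u_{k+1}(z)+O(h_k^{1/2})\bigr)\cdot\bigl(N+O(h_k^2)\bigr)\\
 &=\nabla u_{k+1}(z)\cdot N+O(h_k^2).
\end{align*}
The first term has mean zero, and $\E u_{k+1}(X)=u_k(z)$ by the Markov property.
Therefore
\[
 \bigl|\E u_k(z_k)-\E u_{k+1}(z_{k+1})\bigr|\le Ch_k^2\,\E(1+\norm{z_k})^m .
\]
Sum over $k$. Since $u_K=\phi$, $\E u_0(z_0)=\int\phi\dd\mu_\Lambda$, and
$\sum_kh_k^2\le(\Lambda-\lambda_0)h$, this proves \eqref{eq:weak}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{nets} M.~S. Albergo and E.~Vanden-Eijnden, \emph{NETS: A non-equilibrium
transport sampler}, arXiv:2410.02711, 2024.

\bibitem{brs} V.~I. Bogachev, M.~R\"ockner, and S.~V. Shaposhnikov,
\emph{Distances between transition probabilities of diffusions and applications
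to nonlinear Fokker--Planck--Kolmogorov equations}, J. Funct. Anal., 271 (2016),
pp.~1262--1300.

\bibitem{chehab} O.~Chehab, A.~Korba, A.~Stromme, and A.~Vacher, \emph{Provable
convergence and limitations of geometric tempering for Langevin dynamics}, ICLR,
2025, arXiv:2410.09697.

\bibitem{fj} J.~Fontbona and B.~Jourdain, \emph{A trajectorial interpretation of
the dissipations of entropy and Fisher information for stochastic differential
equations}, Ann. Probab., 44 (2016), pp.~131--170.

\bibitem{habring} A.~Habring, \emph{On the time derivative of the KL divergence
for a generalized Langevin annealing scheme}, arXiv:2511.11956, 2025.

\bibitem{hz} A.~Habring and M.~Zach, \emph{Forward-KL convergence of
time-inhomogeneous Langevin diffusions}, arXiv:2601.22349, 2026.

\bibitem{jz} W.~Jiang and C.-H. Zhang, \emph{General maximum likelihood empirical
Bayes estimation of normal means}, Ann. Statist., 37 (2009), pp.~1647--1684.

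\bibitem{kst} I.~Karatzas, W.~Schachermayer, and B.~Tschiderer, \emph{A
trajectorial approach to the gradient flow properties of Langevin--Smoluchowski
diffusions}, arXiv:2008.09220, 2020.

\bibitem{lin} J.~Lin, \emph{Divergence measures based on the Shannon entropy},
IEEE Trans. Inform. Theory, 37 (1991), pp.~145--151.

\bibitem{lpwz} Z.~Liu, T.~Pang, R.~Wang, and Y.~Zheng, \emph{A posterior-dynamics
framework for imaging inverse problems with pretrained diffusion priors},
arXiv:2608.15144, 2026.

\bibitem{mao} X.~Mao, \emph{Stochastic Differential Equations and Applications},
2nd ed., Horwood, 2007.

\bibitem{mmp} P.~Michel, S.~Mischler, and B.~Perthame, \emph{General relative
entropy inequality: an illustration on growth models}, J. Math. Pures Appl., 84
(2005), pp.~1235--1260.

\bibitem{mt} G.~N. Milstein and M.~V. Tretyakov, \emph{Stochastic Numerics for
Mathematical Physics}, Springer, 2004.

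\bibitem{nelson} E.~Nelson, \emph{Dynamical Theories of Brownian Motion},
Princeton University Press, 1967.

\bibitem{pp} G.~Pag\`es and F.~Panloup, \emph{Unadjusted Langevin algorithm with
multiplicative noise: Total variation and Wasserstein bounds}, arXiv:2012.14310,
2020.

\bibitem{pw} Y.~Polyanskiy and Y.~Wu, \emph{Wasserstein continuity of entropy and
outer bounds for interference channels}, IEEE Trans. Inform. Theory, 62 (2016),
pp.~3992--4002.

\bibitem{tt} D.~Talay and L.~Tubaro, \emph{Expansion of the global error for
numerical schemes solving stochastic differential equations}, Stochastic Anal.
Appl., 8 (1990), pp.~483--509.

\bibitem{vj} S.~Vaikuntanathan and C.~Jarzynski, \emph{Escorted free energy
simulations: Improving convergence by reducing dissipation}, Phys. Rev. Lett.,
100 (2008), 190601.

\bibitem{xzz} Y.~Xin, J.~Zhan, and Z.~Zhang, \emph{R\'enyi tracking bounds for
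Langevin dynamics with moving targets}, arXiv:2609.17577, 2026.
\end{thebibliography}

\end{document}
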